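\documentclass[12pt,letterpaper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\newcommand{\id}{\mathrm{id}}

\title{A short proof of the barycentric projection theorem\\
for optimal partial transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal partial transport (OPT) compares positive measures whose masses need not
agree. Its linearization, the LOPT embedding, rests on a theorem of Bai, Medri,
Diaz Martin, Shahroz Khan and Kolouri: if each source point of a discrete optimal
plan is sent to the barycenter of its destinations, the resulting map is optimal
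for the projected target. In this paper, we prove that theorem in a few lines,
using only that a concave function on a polytope is smallest at a vertex. The
same lines allow any point in the convex hull of the destinations in place of the
barycenter. We also compute the cost lost in the projection and, independently,
shorten the proof of the formula for the dynamic OPT minimizer.
\end{abstract}

\section{Introduction}

Optimal Transport (OT) is a standard way to compare probability measures, but
solving one problem for each pair in a large data set is costly. Linear Optimal
Transport (LOT) \cite{wang} solves one problem per measure, against a fixed
reference, and records the optimal map. Between discrete measures an optimal plan
may split mass. A map is then obtained by barycentric projection, and one needs
to know that this map is again optimal.

For balanced transport this is classical \cite[Th.~12.4.4]{ags}. Alfonsi and
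Jourdain \cite[Prop.~1.7]{aj} prove it by composing a competing plan with a
martingale kernel and applying the bias--variance decomposition; see also
\cite[Prop.~1]{wns}.

Optimal Partial Transport (OPT) \cite{cm,figalli} also allows mass to be
destroyed and created. Bai et al.\ \cite{lopt} extended LOT to this setting, and
their main theorem \cite[Th.~3.5]{lopt} is the optimality of the OPT barycentric
projection. An analogue for partial Gromov--Wasserstein problems appears in
\cite{lpgw}. The new difficulty is that a competing plan may leave part of the
projected target unused, so the second moments of the targets no longer cancel.
The only earlier proof that we know, \cite[App.~E]{lopt}, composes the competitor
with the optimal plan through a generalized inverse and expands four transport
costs. It then uses optimality for a restricted problem, bounds the leftover
moments by Jensen's inequality, and cancels a double sum.

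\textbf{Contributions:} We prove \cite[Th.~3.5]{lopt} with no composition of
plans, no moment computation, and no auxiliary lemma or duality theorem. The
observation is that unused target mass makes the excess cost of a competitor a
\emph{concave} function of each target point. These points can therefore be moved
onto the original data, where the optimality of the given plan applies directly.
The barycentric weights are never used, so the conclusion is stronger. The other
theorem of that paper, \cite[Th.~3.6]{lopt}, follows at once. Separately, we
replace the five lemmas behind its dynamic formula \cite[Prop.~3.1]{lopt} by one
orthogonal projection.

The ingredients have precedents. Perturbing an optimal plan by a small exchange of
mass is the usual route to cyclical monotonicity \cite{gm}. In the balanced case,
the convex hull statement reflects the convexity of subdifferentials, and its dual
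counterpart in partial transport is the convexity of restricted Laguerre cells
\cite{levy,cl}. Defining a velocity field by projection is also standard
\cite{ags}.

\textbf{Organization:} Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:results} states the results and relates the argument to the
earlier one. Section~\ref{sec:applications} records two further uses of it. The
proofs are in the appendix, and Appendix~\ref{app:main} is the entire proof of the
main theorem.

\section{Background: OPT and Barycentric Projection}\label{sec:background}

\subsection{Static Formulation of Optimal Partial Transport}

Fix $\lambda\ge0$ and a compact convex set $\Omega\subset\mathbb R^d$. Let
$\mu^0,\mu$ be finite positive measures on $\Omega$, and write $|\cdot|$ for total
variation. The set $\Gamma_\le(\mu^0,\mu)$ of \emph{admissible plans} consists of
the positive measures $\gamma$ on $\Omega^2$ with marginals $\gamma_0\le\mu^0$ and
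$\gamma_1\le\mu$. The cost of such a plan is
\begin{align}
C(\gamma;\mu^0,\mu)
&:=\int\|x-y\|^2\,d\gamma+\lambda\bigl(|\mu^0-\gamma_0|+|\mu-\gamma_1|\bigr)
\nonumber\\
&\phantom{:}=\int c\,d\gamma+\lambda\bigl(|\mu^0|+|\mu|\bigr),
\qquad c(x,y):=\|x-y\|^2-2\lambda .\label{eq:cost}
\end{align}
The minimal cost is $OPT_\lambda(\mu^0,\mu)$, and $\Gamma^*_\le(\mu^0,\mu)$ is the
set of minimizers.

\subsection{OPT in the Discrete Setting}

Let
\begin{equation}\label{eq:discrete}
\mu^0=\sum_{n=1}^{N}p_n\delta_{x_n},\qquad \mu=\sum_{m=1}^{M}q_m\delta_{y_m}.
\end{equation}
An admissible plan is then a nonnegative $N\times M$ matrix with row sums at most
$p_n$ and column sums at most $q_m$.\footnote{Points may be repeated. A plan given
as a measure becomes a matrix of the same cost when the mass at a repeated point
is shared among its labels in proportion to their weights.}

\begin{definition}[{\cite[Def.~3.4]{lopt}}]\label{def:bary}
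For $\gamma\in\Gamma^*_\le(\mu^0,\mu)$, put $\hat p_k:=\sum_m\gamma_{km}$ and
$D:=\{k:\hat p_k>0\}$. The \textbf{OPT barycentric projection} of $\mu$ is
\[
\hat\mu:=\sum_{k=1}^N\hat p_k\delta_{\hat x_k},\qquad
\hat x_k:=\frac1{\hat p_k}\sum_m\gamma_{km}y_m\quad(k\in D),\qquad
\hat x_k:=x_k\quad(k\notin D).
\]
\end{definition}

\subsection{Dynamic Formulation of Optimal Partial Transport}

This subsection is needed only for Proposition~\ref{pro:dynamic}. Consider a
positive measure $\rho$, a field $v\in L^2(\rho;\mathbb R^d)$ and a signed measure
$\zeta$ on $[0,1]\times\Omega$. The triple solves
$\partial_t\rho+\nabla\cdot(\rho v)=\zeta$ from $\mu^0$ to $\mu$ if, for every
$C^1$ function $\phi$,
\begin{equation}\label{eq:ce}
\int(\partial_t\phi+\nabla\phi\cdot v)\,d\rho+\int\phi\,d\zeta
=\int\phi(1,\cdot)\,d\mu-\int\phi(0,\cdot)\,d\mu^0 .
\end{equation}
As in \cite{lopt}, we take from \cite[Th.~5.2]{cpsv} the equality of the static
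and dynamic values:\footnote{We use only that every solution costs at least
$OPT_\lambda$. This is trivial for $\lambda=0$, and if $\Omega$ has empty interior
it follows by enlarging $\Omega$ to a ball.}
\begin{equation}\label{eq:dynamic}
OPT_\lambda(\mu^0,\mu)=\inf\Bigl\{\int\|v\|^2d\rho+\lambda|\zeta|\ :\
(\rho,v,\zeta)\text{ satisfies \eqref{eq:ce}}\Bigr\}.
\end{equation}

\section{Optimality of the OPT Barycentric Projection}\label{sec:results}

\subsection{The Projection Theorem}

\begin{theorem}\label{thm:main}
Let $\mu^0,\mu$ be as in \eqref{eq:discrete}, let
$\gamma\in\Gamma^*_\le(\mu^0,\mu)$, and let $\hat p_k$ and $D$ be as in
Definition~\ref{def:bary}. Choose $z_1,\dots,z_N\in\Omega$ with
\[
z_k\in\conv\{y_m:\gamma_{km}>0\}\qquad\text{for }k\in D,
\]
and put $\mu_z:=\sum_k\hat p_k\delta_{z_k}$. Then the plan
$\hat\gamma:=\diag(\hat p_1,\dots,\hat p_N)$, induced by $x_k\mapsto z_k$, is
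optimal for $OPT_\lambda(\mu^0,\mu_z)$. In particular, $x_k\mapsto\hat x_k$ solves
$OPT_\lambda(\mu^0,\hat\mu)$.
\end{theorem}

The last sentence is \cite[Th.~3.5]{lopt}. The idea is as follows. The plan
$\hat\gamma$ fills every target $z_k$, so a competitor can only deliver the same
mass to $z_k$ or less. Its excess cost thus contains $\|z_k\|^2$ with a nonpositive
coefficient. If the competitor were cheaper than $\hat\gamma$, it would remain
cheaper after each $z_k$ is moved to a suitable vertex of its convex hull. But
$\gamma$ already carries mass from $x_k$ to that vertex, so a small multiple of the
same rerouting would improve $\gamma$.

For comparison, averaging this perturbation over the vertices with the weights
$\gamma_{km}/\hat p_k$, and taking a full step, gives the composed plan of
\cite[App.~E]{lopt}. The sign condition above is used there too, together with
Jensen's inequality. Applying it first is what removes the rest of the
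computation.

\subsection{Cost of the Projection}

\begin{corollary}\label{cor:cost}
With the notation of Definition~\ref{def:bary},
\[
OPT_\lambda(\mu^0,\mu)=OPT_\lambda(\mu^0,\hat\mu)+\lambda(|\mu|-|\hat\mu|)
+\sum_{k,m}\gamma_{km}\|y_m-\hat x_k\|^2 .
\]
The last sum vanishes when $\gamma$ is induced by a map.
\end{corollary}

The case of a map is \cite[Th.~3.6]{lopt}. The balanced version of the identity is
in \cite[Prop.~1.7]{aj} and \cite[Prop.~1]{wns}.

\subsection{OPT Interpolation}

Once an optimal map is available, it yields a minimizer of \eqref{eq:dynamic}. The
next statement is \cite[Prop.~3.1]{lopt}, where the measures need not be discrete.
Neither result above depends on it.

\begin{proposition}\label{pro:dynamic}
Let $\gamma=(\id\times T)_\#\gamma_0\in\Gamma^*_\le(\mu^0,\mu)$ for a measurable
map $T$. Put $\nu_0:=\mu^0-\gamma_0$, $\nu_1:=\mu-\gamma_1$,
$T_t:=(1-t)\id+tT$, and
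\[
\rho_t:=(T_t)_\#\gamma_0+(1-t)\nu_0+t\nu_1,\qquad \zeta_t:=\nu_1-\nu_0 .
\]
There is a field $v$ such that, for almost every $t$,
\begin{equation}\label{eq:v}
v_t\circ T_t=T-\id\quad\gamma_0\text{-a.e.},\qquad
v_t=0\quad(\nu_0+\nu_1)\text{-a.e.},
\end{equation}
and $(dt\,d\rho_t,\,v,\,dt\,d\zeta_t)$ minimizes \eqref{eq:dynamic}. Moreover,
\begin{equation}\label{eq:value}
OPT_\lambda(\mu^0,\mu)=\int\min\bigl(\|T(x)-x\|^2,2\lambda\bigr)\,d\gamma_0(x)
+\lambda(|\nu_0|+|\nu_1|).
\end{equation}
\end{proposition}

\section{Applications}\label{sec:applications}

\textbf{Projections that stay on the data:} A barycenter may lie far from every
point of $\mu$. Theorem~\ref{thm:main} lets us take instead any one destination of
$x_k$, for instance the one that receives the most mass. The resulting map is
still optimal for its own target, and that target is supported on the data.

\textbf{Balanced transport:} Suppose that $\gamma$ is optimal for the balanced
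problem and that the competitor has exact marginals. The matrix $\Delta$ in
Appendix~\ref{app:main} then has zero row and column sums, so the perturbed plan
has the marginals of $\gamma$. The same proof therefore gives
\cite[Lemma~2.1]{lopt}, the balanced projection lemma.

\section{Summary}

The OPT barycentric projection is optimal because a competitor's excess cost is
concave in the target points. This gives a short proof of the theorem behind the
discrete LOPT embedding and extends it to the convex hulls of the destinations.

\begin{thebibliography}{99}

\bibitem{aj} A.~Alfonsi and B.~Jourdain. Squared quadratic Wasserstein distance:
optimal couplings and Lions differentiability. \emph{ESAIM Probab. Stat.} 24,
2020. arXiv:1811.07787.

\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric
Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

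\bibitem{lpgw} Y.~Bai, A.~Kothapalli, H.~Du, R.~Diaz Martin and S.~Kolouri. Linear
partial Gromov--Wasserstein embedding. arXiv:2410.16669, 2024.

\bibitem{lopt} Y.~Bai, I.~Medri, R.~Diaz Martin, R.~M.~Shahroz Khan and
S.~Kolouri. Linear optimal partial transport embedding. arXiv:2302.03232, 2023.

\bibitem{cm} L.~Caffarelli and R.~McCann. Free boundaries in optimal transport and
Monge--Amp\`ere obstacle problems. \emph{Ann. of Math.} 171, 2010.

\bibitem{cl} A.~Cances and H.~Leclerc. Unidimensional semi-discrete partial
optimal transport. arXiv:2509.08799, 2025.

\bibitem{cpsv} L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard. Unbalanced
optimal transport: dynamic and Kantorovich formulations. \emph{J. Funct. Anal.}
274, 2018. arXiv:1508.05216.

\bibitem{figalli} A.~Figalli. The optimal partial transport problem. \emph{Arch.
Ration. Mech. Anal.} 195, 2010.

\bibitem{gm} W.~Gangbo and R.~McCann. The geometry of optimal transportation.
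\emph{Acta Math.} 177, 1996.

\bibitem{levy} B.~L\'evy. Partial optimal transport for a constant-volume
Lagrangian mesh with free boundaries. arXiv:2106.03936, 2021.

\bibitem{wang} W.~Wang, D.~Slep\v{c}ev, S.~Basu, J.~Ozolek and G.~Rohde. A linear
optimal transportation framework for quantifying and visualizing variations in
sets of images. \emph{Int. J. Comput. Vis.} 101, 2013.

\bibitem{wns} M.~Wilson, T.~Needham and A.~Srivastava. Fused Gromov--Wasserstein
variance decomposition with linear optimal transport. arXiv:2411.10204, 2024.

\end{thebibliography}

\appendix
\begin{center}\textbf{Appendix}\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
The plan $\hat\gamma$ is admissible because $\hat p_k\le p_k$. Take any
$\sigma\in\Gamma_\le(\mu^0,\mu_z)$ and put $\Delta:=\sigma-\hat\gamma$. The
constraints on $\sigma$ give
\begin{equation}\label{eq:signs}
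\Delta_{nk}\ge0\ \ (n\ne k),\qquad \sum_n\Delta_{nk}\le0,\qquad
\sum_k\Delta_{nk}\le p_n-\hat p_n ,
\end{equation}
and the columns of $\Delta$ outside $D$ are zero. For $k\in D$, the function
\[
f_k(y):=\sum_n\Delta_{nk}\,c(x_n,y)
=\Bigl(\sum_n\Delta_{nk}\Bigr)\|y\|^2+(\text{affine in }y)
\]
is concave. Since $z_k\in\conv\{y_m:\gamma_{km}>0\}$, there is an index $m(k)$
with $\gamma_{k,m(k)}>0$ and $f_k(y_{m(k)})\le f_k(z_k)$.

For every $k\in D$, add $\varepsilon$ times column $k$ of $\Delta$ to column $m(k)$
of $\gamma$, and call the result $\gamma'$. By \eqref{eq:signs}, $\gamma'$ is
admissible for small $\varepsilon\in(0,1]$: only the positive entries
$\gamma_{k,m(k)}$ can decrease, no column sum increases, and row $n$ sums to at
most $\hat p_n+\varepsilon(p_n-\hat p_n)\le p_n$. As $\gamma$ is optimal,
\eqref{eq:cost} gives
\begin{align*}
0\le C(\gamma';\mu^0,\mu)-C(\gamma;\mu^0,\mu)
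&=\varepsilon\sum_{k\in D}f_k(y_{m(k)})\\
&\le\varepsilon\sum_{k\in D}f_k(z_k)
=\varepsilon\bigl[C(\sigma;\mu^0,\mu_z)-C(\hat\gamma;\mu^0,\mu_z)\bigr].
\qedhere
\end{align*}
\end{proof}

\section{Proof of Corollary \ref{cor:cost}}

\begin{proof}
Since $\sum_m\gamma_{km}(y_m-\hat x_k)=0$, we have
\[
\sum_m\gamma_{km}\,c(x_k,y_m)
=\hat p_k\,c(x_k,\hat x_k)+\sum_m\gamma_{km}\|y_m-\hat x_k\|^2 .
\]
Sum over $k$ and use \eqref{eq:cost}, noting that $\gamma$ is optimal by
assumption and $\hat\gamma$ by Theorem~\ref{thm:main}. If $\gamma$ is induced by a
map, then $y_m=\hat x_k$ whenever $\gamma_{km}>0$.
\end{proof}

\section{Proof of Proposition \ref{pro:dynamic}}

\begin{proof}
Regard the untransported mass as sitting on the diagonal: on $[0,1]\times\Omega^2$,
define
\[
d\pi:=dt\,d\pi_t,\qquad
\pi_t:=\gamma+(\id\times\id)_\#\bigl((1-t)\nu_0+t\nu_1\bigr).
\]
With $e(t,x,y):=(t,(1-t)x+ty)$ we have $\rho=e_\#\pi$. Let $v\circ e$ be the
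orthogonal projection of the function $y-x$ onto the closed subspace
$\{w\circ e:w\in L^2(\rho;\mathbb R^d)\}$ of $L^2(\pi;\mathbb R^d)$.

For a $C^1$ function $\phi$, the field $\nabla\phi\circ e$ lies in this subspace.
Hence
\begin{align*}
\int(\partial_t\phi+\nabla\phi\cdot v)\,d\rho
&=\int\partial_t(\phi\circ e)\,d\pi\\
&=\int\phi(1,\cdot)\,d(\gamma_1+\nu_1)-\int\phi(0,\cdot)\,d(\gamma_0+\nu_0)
-\int\phi\,d\zeta ,
\end{align*}
by the chain rule and integration by parts in $t$. This is \eqref{eq:ce}. Now
\eqref{eq:dynamic}, Pythagoras' theorem and $|\zeta|\le|\nu_0|+|\nu_1|$ give
\[
OPT_\lambda(\mu^0,\mu)\le\int\|v\|^2d\rho+\lambda|\zeta|
\le C(\gamma;\mu^0,\mu)-\int\|y-x-v\circ e\|^2\,d\pi .
\]
Since $C(\gamma;\mu^0,\mu)=OPT_\lambda(\mu^0,\mu)$, the triple is a minimizer and
$v\circ e=y-x$ holds $\pi$-a.e., which is \eqref{eq:v}. Finally, $c\le0$ holds
$\gamma$-a.e., because otherwise restricting $\gamma$ to $\{c\le0\}$ would lower
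\eqref{eq:cost}. This gives \eqref{eq:value}.
\end{proof}

\end{document}
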